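# WHAT DOES DATA REUSE COST IN OFFLINE VALUE ESTIMATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bellman updates run to convergence on a fixed dataset return the plug-in value estimate. This estimate is known to be minimax optimal, up to logarithms, once the number $n$ of transitions per state exceeds the horizon $H$. We show that it can be far from optimal below that point, and we determine by how much. Let $g$ be the largest expected discounted number of visits to any one of the $S$ states. The minimax error, relative to $H$, has order $\sqrt{g\log S/n}$ and does not depend on the horizon. The worst-case error of the converged estimate has order $\sqrt{g\log S/n}+\sqrt{gH}/n$. Capped at one, both rates are exact up to universal constants. The extra term is curvature, the mean shift caused by reusing observations. For bounded $g$ and polynomially many states, convergence needs $\Theta(\sqrt H)$ transitions per state where $\Theta(\log H)$ suffice, and no choice of checkpoint closes the gap. Subtracting the estimated curvature squares the extra term. Up to logarithms, this improves the worst-case rate exactly when $\sqrt{gH}\ll n\ll H$. The upper bounds for both fitted estimates come from deleting observations one at a time and following the fitted values.

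## 1 INTRODUCTION

A fitted model answers every visit to a state with the same stored transitions. A transition that leads back to its own state is therefore consulted again, along with its sampling error. Over a long horizon this happens at many states. *How much additional data does a learner need because of this reuse?*

Anonymous (2027) studies the local form of the effect. That paper shows that estimated dynamics shift the mean of a fitted iterate, calls the shift *curvature*, and corrects for it in a selection score. It characterizes the benefit for one state. It also proves that its oracle bound cannot certify an improvement over convergence. This leaves open whether curvature ever changes the order of the error, and whether correcting it is then enough.

Existing sample-complexity theory suggests that there is little to gain. With $n$ of order $H/\varepsilon^2$, up to logarithms, the converged estimate has error $\varepsilon H$, and no method does better on all processes (Azar et al., 2013; Li et al., 2020; Chen et al., 2026, Theorem 3.1). The hard processes behind that statement spend about $H$ steps in a single state. In a large system, a long trajectory may instead visit each state only a few times.

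Such systems behave differently for the following reason: **noise from different parts of a trajectory adds in squares, while curvature can add with a single sign.**

**Contributions.** First, we prove a finite-sample expansion of the converged estimate for arbitrary tabular processes and sample counts (Theorem 1). It holds once $n\gtrsim\sqrt{gH}+g\log S$, which can be far below $H$, and it needs no inverse-margin assumption.

Second, we find both the minimax rate and the exact worst-case rate of convergence (Theorem 3). Their sample complexities can be exponentially far apart.

Third, we locate the range of sample sizes in which curvature correction improves the rate. Below this range, the corrected score can reject the true value in favor of a badly wrong estimate, although accurate estimation is still possible (Theorem 4).

## 2 HOW OFTEN IS ONE TRANSITION REUSED?

### 2.1 The design and two reuse coefficients

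There are $S$ nonterminal states and a terminal state, at which all functions vanish. The policy and the discount $0<\gamma\le1$ are fixed. An observation at state $x$ is a triple $z=(x,r,y)$ of state, reward, and next state. The dataset holds $n_x$ observations at each $x$, all independent, which we call *row* $x$. Ordinary iid transitions reduce to this design after conditioning on the counts.

Let $Q(x,y)=\gamma P(y\mid x)$. We assume that $Q$ is *transient*, meaning that its spectral radius is below one, and put $G=(I-Q)^{-1}$. For a function $\rho$ of the observation, let $\bar\rho(x)$ be its mean at $x$, and let $V(\rho)=G\bar\rho$. The target is $v=V(r)$.

Call $\rho$ *$A$-bounded* if $|\rho|\le A$ and $V(|\rho|)\le A$ everywhere. We assume that $r$ is $B$-bounded. For rewards in $[0,1]$ and $\gamma<1$, one may take $B=H:=1/(1-\gamma)$. Norms are supremum norms unless stated otherwise, and $c,C$ denote positive universal constants.

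Write $g_x=G(x,x)\ge1$ and $g=\max_xg_x$. Decomposing at the first visit to $x$ gives $G(s,x)\le g_x$. The ratio $g_x/n_x$ compares one trajectory's demand for row $x$ with its supply. We need its maximum and its accumulation along a trajectory:

$$a=\max_x\frac{g_x}{n_x},\qquad b^2=\max_s\sum_xG(s,x)\frac{g_x}{n_x^2}.\tag{1}$$

Always $a\le b$. If every $n_x=n$, then $a=g/n$ and $b\le\sqrt{gH}/n$. The parameter $g$ can be much smaller than $H$. For example, lazy random walk on a three-dimensional torus has $g=O(1+H/S)$.

### 2.2 Three estimators

**The endpoint.** Hats denote the model whose rows are the empirical laws. A *checkpoint* is an iterate of its Bellman update, started at zero. The *endpoint* is the limit $\widehat v=\widehat V(r)$.

**The corrected endpoint.** Define the residual and the leverage of an observation by

$$\delta(z)=r+\gamma v(y)-v(x),\qquad \ell(z)=G(x,x)-\gamma G(y,x).$$

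Their row means are zero and one. Replacing row $x$ alone by its sample changes $v$ by exactly $G(\cdot,x)$ times the ratio of the sample means of $\delta$ and $\ell$. Products of errors from different rows have mean zero. The second-order mean shift and its estimate are therefore

$$\beta=-V\!\left(\frac{\delta\ell}{n_x}\right),\qquad \widehat\beta=-\widehat V\!\left(\frac{\widehat\delta\,\widehat\ell}{n_x-1}\right).\tag{2}$$

This $\widehat\beta$ is the endpoint curvature of Anonymous (2027), in the independent-row form of that paper's Appendix S. Its score compares candidates with $\widehat v-\widehat\beta$.

**Replay.** Arrange each row as a queue (Mandel et al., 2016). To evaluate $s$, run episodes from $s$ one after another. Each step removes the next observation of the current state, collects its reward, and continues with probability $\gamma$. Stop when a required queue is empty. Let $\widetilde v(s)$ be the mean total reward of the completed episodes, or zero if there are none. Restore the queues before evaluating the next state. This estimator needs no knowledge of $g$ or $B$.

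## 3 WHY THE HORIZON IS NOT THE RELEVANT SAMPLE SIZE

### 3.1 An expansion that holds below the horizon

**Theorem 1 (Noise and curvature).** *Let $L\ge\max\{1,\log S\}$ and $\eta=\sqrt{aL}+b$.*

*(i) We have $\|\beta\|\le3Bb$. If $\eta\le c$, then with probability at least $1-e^{-L}$ the endpoint exists and*

$$\|\widehat v-v-\beta\|+\|\widehat\beta-\beta\|\le CB\big(\sqrt{aL}+b^2\big).\tag{3}$$

*In particular,*

$$\|\widehat v-v\|\le CB\big(\sqrt{aL}+b\big),\qquad\|\widehat v-\widehat\beta-v\|\le CB\big(\sqrt{aL}+b^2\big).$$

*(ii) If $aL\le c$, then $\|\widetilde v-v\|\le CB\sqrt{aL}$ with probability at least $1-e^{-L}$.*

Substituting $g\le H$ recovers the known bound $H\sqrt{HL/n}$ for $n\gtrsim HL$. The theorem also covers undiscounted processes and unequal counts.

*Proof idea.* Start from a very large sample and delete random observations until the dataset remains. Deleting $z$ from a row of size $k$ changes the fitted value by

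$$-\,G(\cdot,x)\,\frac{\delta(z)}{k-\ell(z)},$$

with every quantity computed in the *current* empirical model. The deleted observation is itself a draw from that model. The current model's own total-variance bound therefore controls the increment, although its rows may be far from the true ones.

The martingale part of this process contributes $\sqrt{aL}$, and the drift contributes $b$. Visit counts are also value functions, so the same calculation shows that $a$ and $b$ remain stable. A second martingale shows that the drift barely changes, which gives (3). Appendices A–C contain the proof.

### 3.2 Every process needs about $g_x$ observations at $x$

The condition in part (ii) cannot be improved beyond its logarithm at any state that is revisited often.

**Proposition 2 (A statewise requirement).** *Take any transient dynamics, a state with $g_x\ge2$, and the reward that equals one at $x$ and zero elsewhere, so that $B=g_x$. Suppose $n_x\le g_x/2$. There is a second process, with entrywise smaller $G$, such that every estimator errs by at least $B/6$ with probability at least $1/4$ on one of the two.*

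*Proof.* In the second process, redirect each transition from $x$ to the terminal state with probability $1/g_x$. The discounted return probability changes from $1-1/g_x$ to its square. Thus $v(x)$ changes from $g_x$ to $g_x^2/(2g_x-1)\le2g_x/3$. The two datasets can be coupled to agree with probability at least $1-n_x/g_x\ge1/2$. □

## 4 WHEN CURVATURE MATTERS, AND WHEN CORRECTING IT IS ENOUGH

### 4.1 Exact worst-case rates

Let $\mathcal C(S,H,g)$ contain all processes with $S$ states, discount $1-1/H$, rewards in $[0,1]$, and $\max_xg_x\le g$. Take $n\ge2$ observations per state, and clip estimates to $[0,H]$. The worst-case relative error of an estimator $f$ is

$$\mathcal R(f)=\sup_{\mathcal C(S,H,g)}\ \mathbb E\|f-v\|/H.$$

**Theorem 3 (The cost of convergence).** *Let $10\le g\le H$ and $S\ge H^2$. Up to universal constants,*

$$\inf_f\mathcal R(f)\ \asymp\ \mathcal R(\widetilde v)\ \asymp\ \min\left\{1,\sqrt{\frac{g\log S}{n}}\right\},\tag{4}$$

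$$\boxed{\ \mathcal R(\widehat v)\ \asymp\ \min\left\{1,\sqrt{\frac{g\log S}{n}}+\frac{\sqrt{gH}}{n}\right\}.\ }\tag{5}$$

*The lower bound in (5) holds for every data-driven choice of checkpoint. The corrected endpoint satisfies*

$$\mathcal R(\widehat v-\widehat\beta)\le C\left(\sqrt{\frac{g\log S}{n}}+\frac{gH}{n^2}\right),\tag{6}$$

*but $\mathcal R(\widehat v-\widehat\beta)\ge c$ whenever $n\le c\sqrt{gH}/\log(eH/g)$.*

For a small relative error $\varepsilon$, the optimal number of transitions per state thus has order $g\log S/\varepsilon^2$. Convergence needs an additional $\sqrt{gH}/\varepsilon$. At fixed $g$ and $\varepsilon$ with $S=H^2$, the two requirements have orders $\log H$ and $\sqrt H$.

Table 1: Worst-case behavior, with logarithmic factors suppressed.

| Transitions per state | Endpoint or selected checkpoint | Corrected endpoint | Replay |
|---|---|---|---|
| $g\ll n\ll\sqrt{gH}$ | constant error | constant error | optimal |
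| $\sqrt{gH}\ll n\ll H$ | small but suboptimal error | strictly better order | optimal |
| $n\gtrsim H$ | optimal | optimal | optimal |

Spending a fresh observation per state on each sweep does not avoid the cost. With at most $n$ sweeps, rewards propagate at most $n$ steps. Such a method needs $n\gtrsim H$ even on a deterministic path.

### 4.2 Small mean shifts accumulate into a drift

The hard process is built from two-state loops, each with a plus exit and a minus exit of equal discounted weight. One state in each loop spends half of its observations on a self-transition. The two exit rates are then estimated with unequal noise, and the fitted loop favors the minus exit by order $g/n$ on average.

A trajectory crosses about $H/g$ loops and is rewarded if most of its exits are plus. The majority vote amplifies the small tilt by $\sqrt{H/g}$.

**Theorem 4 (Collapse of the fitted value).** *If $10\le g\le cH$ and $S\ge H^2$, some process in $\mathcal C(S,H,g)$ has a state $s$ with $v(s)\ge cH$ and, for every $n\ge1$,*

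$$\mathbb E\widehat v(s)\le v(s)\exp\left(-\frac{c\sqrt{gH}}{\max\{n,g\}}\right).\tag{7}$$

*For a universal $c'>0$ and $g\le n\le c'\sqrt{gH}/\log(H/g)$, the following hold with probability at least $0.9$:*

- *Both $\widehat v(s)$ and $|\widehat\beta(s)|$ are at most $v(s)/10$.*
- *The full score of Anonymous (2027), for squared error at $s$, prefers $\widehat v$ to the true value $v$.*

Rewards are nonnegative, so every checkpoint lies below the endpoint. Even a checkpoint chosen with knowledge of $v$ obeys (7).

The bound also applies to subsamples with equal row sizes. Hence any linear combination of such subsample endpoints with total absolute weight at most $H^k$ has constant relative error when $g\le n\le c\sqrt{gH}/(k\log H)$. This includes jackknife corrections of every fixed order.

### 4.3 Selection below the endpoint scale

**Corollary 5.** *Let $\{f_j\}$ be any finite bank, with arbitrary dependence on the dataset, and let $\nu$ be an evaluation distribution. Select the candidate closest to $\widetilde v$ in $L^2(\nu)$. If $aL\le c$, then with probability at least $1-e^{-L}$,*

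$$\|f_{\widehat j}-v\|_{L^2(\nu)}\le\min_j\|f_j-v\|_{L^2(\nu)}+CB\sqrt{aL}.$$

This follows from Theorem 1(ii) and the triangle inequality. For $g\log S\ll n\ll H/\log S$, the remainder has smaller order than the endpoint's worst-case error. There is no conflict with Proposition 7 of Anonymous (2027), which concerns a different bound and lets $n\to\infty$ for a fixed process.

## 5 RELATION TO EARLIER WORK AND SCOPE

**Sample complexity of the plug-in estimate.** Azar et al. (2013), Agarwal et al. (2020), and Li et al. (2020) establish minimax optimality over progressively wider ranges, ending at $n\gtrsim H$ up to logarithms. The instance-dependent analyses of Pananjady & Wainwright (2021) and Khamaru et al. (2021) require larger samples. Zurek & Chen (2024) obtain bounds in terms of the span of the value function, and exhibit a failure of plug-in planning caused by optimizing the policy. Our hard process has a fixed policy and span of order $H$.

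Acyclic models have $g=1$, and their favorable evaluation rates are known (Yin & Wang, 2020). Cheng & Weare (2024) bound asymptotic variance by escape probabilities instead of the horizon. Theorem 4 shows that a small variance can coexist with a much larger bias.

**Bias and its correction.** Second-order bias formulas go back to Mannor et al. (2007). Grünewälder & Obermayer (2011) identify cycles as the source of bias. Lin et al. (2024) study when the jackknife improves high-dimensional Z-estimators. The empirical chain is also a random walk in a random environment, where disorder is known to change the effective drift (Kalikow, 1981; Bolthausen et al., 2003; Sabot, 2004). That phenomenon motivated our construction.

**Techniques.** Replay is not a new estimator (Fonteneau et al., 2010; Mandel et al., 2016). We use it to identify the minimax rate. Lemma 6 is a form of the total-variance bound of Azar et al. (2013). Deletion arguments with rank-one updates appear in Dereziński & Warmuth (2018), and stopped martingales for repeated sparsification appear in Kyng et al. (2017). Our deletion rates are those of Kingman's coalescent, rescaled.

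**Limitations and conclusion.** The results assume a fixed policy, independent observations, and a tabular representation. They do not cover general linear features or control. The lower bound uses a constructed process, and (3) shows that processes with small $\beta$ are less affected. We do not prove that the term $gH/n^2$ in (6) is sharp, and a logarithmic gap remains in the threshold for the corrected endpoint.

Within this scope, reuse has a definite price. It adds $\sqrt{gH}/n$ to the optimal error, and subtracting the estimated curvature helps only when that term is already small, up to a logarithm.

## A TWO LEMMAS THAT HOLD IN EVERY MODEL

In this appendix $G$, $V$, and $\ell$ belong to an arbitrary transient model, true or empirical. Let $1_x$ indicate row $x$, and put

$$\nabla f(z)=\gamma f(y)-f(x),\qquad\delta^\rho=\rho+\nabla V(\rho),\qquad G_x=G(\cdot,x)=V(1_x).$$

The residual $\delta^\rho$ has mean zero in every row, and $|\nabla G_x|\le G(x,x)$ everywhere. In row $x$, the leverage $\ell=-\nabla G_x$ lies in $[0,G(x,x)]$ and has mean one. Therefore

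$$\overline{\ell^2}(x)\le G(x,x).\tag{8}$$

Since $G\ge0$, Cauchy–Schwarz gives $V(|\rho\rho'|)^2\le V(\rho^2)V(\rho'^2)$ at each state.

**Lemma 6 (Energy).** *If $f=G\varphi$, then $V((\nabla f)^2)\le2\|f\|\,G|\varphi|$. In particular,*

$$V((\nabla G_x)^2)(s)\le2G(x,x)G(s,x).\tag{9}$$

*If $\rho$ is $A$-bounded, then*

$$|\delta^\rho|\le3A,\qquad V((\delta^\rho)^2)\le6A\,V(|\rho|)\le6A^2.\tag{10}$$

*Proof.* Using $\gamma^2\le\gamma$ and $Qf=f-\varphi$,

$$\overline{(\nabla f)^2}\le Q(f^2)-2f\,Qf+f^2=2f\varphi-(I-Q)(f^2).$$

Apply $G$ and drop the term $-f^2$. Taking $\varphi$ to be the indicator of $x$ gives (9). For (10), use $(\delta^\rho)^2\le2\rho^2+2(\nabla V(\rho))^2$ and take $\varphi=\bar\rho$. □

**Lemma 7 (One deletion).** *Suppose row $x$ is uniform on $k>G(x,x)$ observations, and delete one of them, $z$. The new model, marked by primes, is transient, and*

$$G'_x=\frac{k-1}{k-\ell(z)}\,G_x,\qquad V'(\rho)-V(\rho)=-\frac{\delta^\rho(z)}{k-\ell(z)}\,G_x.$$

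*Proof.* The matrix $(I-Q')G$ equals the identity outside row $x$. Its $(x,x)$ entry is the mean of $\ell$ over the remaining observations, namely $(k-\ell(z))/(k-1)>0$. Thus $I-Q'$ is invertible, which for a substochastic matrix implies transience. Reading off column $x$ gives the first formula.

The vector $(I-Q')(V'(\rho)-V(\rho))$ vanishes outside $x$. At $x$ it is the mean of $\delta^\rho$ over the remaining observations, namely $-\delta^\rho(z)/(k-1)$. Apply $G'$. □

## B THE ENDPOINT EXPANSION: FULL PROOF

Put $h=g_x/n_x^2$ and $\rho_*=\delta\ell/n_x$, regarded as fixed functions of the observation and computed in the true model. By (1), $h$ is $b^2$-bounded. By (8) and (10),

$$|\rho_*|\le3Ba\le3Bb,\qquad V(|\rho_*|)\le\sqrt{V(\delta^2)V(h)}\le\sqrt6\,Bb.$$

Thus $\rho_*$ is $3Bb$-bounded. Since $\beta=-V(\rho_*)$, this proves $\|\beta\|\le3Bb$.

### B.1 The deletion process

Draw $N$ observations in each row, with $N\ge\max_xn_x/a$. While row $x$ holds $k>n_x$ observations, delete each of them at rate $(k-1)/n_x$, independently of their values. The survivors have the law of the dataset. A subscript $t$ denotes the empirical model at time $t$.

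Row $x$ finishes at a time $T_x$. This is a sum of independent exponential variables with means $n_x/[k(k-1)]$, for $n_x<k\le N$. The means sum to $1-n_x/N$, and each is at most $a$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-L}/3$,

$$\max_x|T_x-1|\le C\sqrt{aL}\le1.\tag{11}$$

We track the following $S+5$ pairs $(\rho,A)$:

$$(r,B),\quad(|r|,B),\quad(\rho_*,3Bb),\quad(|\rho_*|,3Bb),\quad(h,b^2),\quad(1_x,g_x)\ \text{for every }x.$$

In each pair, $\rho$ is $A$-bounded in the true model. Define its error and the energy of that error by

$$f_t=V_t(\rho)-V(\rho),\qquad E_t=V_t((\nabla f_t)^2).$$

By the law of large numbers, we can take $N$ so large that, with probability at least $1-e^{-L}/3$, the initial model is transient and every pair satisfies $\|f_0\|\le\sqrt a\,A$ and $\|E_0\|\le aA^2$. Condition on such an initial sample. The deletion process is then a finite-state Markov chain.

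We use Freedman's inequality in continuous time (van de Geer, 1995, Lemma 2.1). If a martingale starts at zero, has jumps bounded by $J$, and has predictable quadratic variation at most $W$, then

$$\mathbb P\Big(\sup_t|M_t|>\sqrt{2Wu}+2Ju\Big)\le2e^{-u}.$$

Say that the jumps of a process have *size* $w$ if each is at most $Caw$ in absolute value and their rate-weighted sum of squares is at most $Caw^2$. Sizes add when jumps are added. The *drift* is the rate-weighted sum of the jumps. Since $aL\le1$, taking $u=8L$ shows that the martingale part on $[0,2]$ is at most $Cw\sqrt{aL}$, except with probability $2e^{-8L}$.

We apply this to the coordinates of all $f_t$ and $E_t$, at most $12S^2$ processes. The total failure probability is at most $e^{-L}/3$.

### B.2 Values and energies remain stable

We show that, for a universal $K$, all tracked pairs satisfy

$$\|f_t\|\le K\eta A,\qquad\|E_t\|\le(K\eta A)^2\qquad(0\le t\le2).\tag{12}$$

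Stop the process at the first time $T$ when (12) fails. We will choose $K\ge2$ and then require $\eta\le1/(2K)$. The constants $C$ in this subsection do not depend on $K$.

Before $T$, every tracked $\rho$ is $2A$-bounded in the current model. Moreover,

$$g_x/2\le G_t(x,x)\le2g_x,\qquad V_t(h)\le2b^2,\qquad k-\ell_t\ge k/2.\tag{13}$$

The last inequality uses $k\ge n_x\ge g_x/a\ge4g_x$. So Lemma 7 applies to every deletion up to and including time $T$. *For the rest of this subsection, $G,V,\ell,f$ refer to the current model.*

**Values.** Let $\rho$ be any function that is $2A$-bounded in the current model. Deleting $z$ from row $x$ changes $V(\rho)$ by $\theta G_x$, where $\theta=-\delta^\rho(z)/(k-\ell(z))$. Let $\sigma_x^2$ be the mean of $(\delta^\rho)^2$ in row $x$. By (10), (13), and Cauchy–Schwarz,

$$\sum_xG(s,x)\sigma_x^2\le24A^2,\qquad\sum_xG(s,x)\frac{\sigma_x\sqrt{g_x}}{n_x}\le CAb.\tag{14}$$

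In an unfinished row, $|\theta|\le12A/n_x$, and the rate-weighted sum of $\theta^2$ is at most $4\sigma_x^2/n_x$. The residuals sum to zero over the row, so we may subtract $1/k$ from $1/(k-\ell)$. The rate-weighted sum of $\theta$ is therefore

$$d(x)=-\frac1{n_x}\cdot\frac1k\sum_{z\in\text{row }x}\delta^\rho(z)\,\ell(z)\,\frac{k-1}{k-\ell(z)}.\tag{15}$$

Set $d(x)=0$ in finished rows. By (8), $|d(x)|\le C\sigma_x\sqrt{g_x}/n_x$. Together with $G(s,x)\le2an_x$ and (14), this gives

$$\text{the jumps }\theta G(s,x)\text{ have size }A,\qquad\big\|G|d|\big\|\le CAb.\tag{16}$$

The drift of $f$ is $Gd$. Hence $\|f_t\|\le C\eta A$ for all tracked pairs through time $T\wedge2$.

**Energies.** Fix a tracked pair, and put $U=K\eta A$, $q=(\nabla f)^2$, and $\chi_x=\nabla f\,\nabla G_x$. A deletion in row $x$ replaces $f$ by $f+\theta G_x$. The energy changes by

$$\underbrace{V'(q)-V(q)}_{\mathrm I}+\underbrace{2\theta V(\chi_x)}_{\mathrm{II}}+\underbrace{2\theta\,[V'(\chi_x)-V(\chi_x)]}_{\mathrm{III}}+\underbrace{\theta^2V'((\nabla G_x)^2)}_{\mathrm{IV}}.$$

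We bound each term at a state $s$.

*Term I.* Before $T$, the function $q$ is $4U^2$-bounded. Applying (16) to $q$ gives size $U^2$ and drift at most $CU^2b$ in absolute value.

*Term II.* By Cauchy–Schwarz and (9),

$$V(|\chi_x|)(s)\le U\sqrt{2G(x,x)G(s,x)}.\tag{17}$$

Each jump is thus at most $CaUA$. The rate-weighted sum of squares is at most

$$CU^2\sum_xG(s,x)\sigma_x^2\,g_x/n_x\le CaU^2A^2,$$

so the size is $UA$. By linearity, the drift is $2V(\nabla f\,\nabla(Gd))(s)$. Lemma 6 and (16) bound its absolute value by $2\sqrt2\,U\|G|d|\|\le CUAb$.

*Term III.* By (17) and $|\nabla f|\le2U$, the function $\chi_x$ is $2UG(x,x)$-bounded. Apply (10) at state $x$ and keep only the contribution of row $x$. This gives

$$|\delta^{\chi_x}|\le CUg_x,\qquad\overline{(\delta^{\chi_x})^2}(x)\le CU^2g_x.$$

By Lemma 7,

$$|\mathrm{III}|\le4|\theta|\,G(s,x)\,|\delta^{\chi_x}(z)|/k\le8G(s,x)\,|\delta^\rho(z)\delta^{\chi_x}(z)|/k^2.$$

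The middle expression is at most $CU|\theta|G(s,x)$, so the size is $UA$. The last expression, Cauchy–Schwarz within each row, and (14) bound the absolute drift by

$$CU\sum_xG(s,x)\sigma_x\sqrt{g_x}/n_x\le CUAb.$$

*Term IV.* The vector $G_x$ is a positive multiple of $G'_x$. Applying (9) in the new model and rescaling gives

$$0\le\mathrm{IV}\le2\theta^2G(x,x)G(s,x).$$

By (14), the drift is at most $CaA^2$. Also $\mathrm{IV}\le CaA|\theta|G(s,x)$, so the size is $aA^2$.

Summing the four terms and using $a\le\eta^2$, we obtain through time $T\wedge2$

$$\|E_t\|\le C(\eta U^2+\eta UA+aA^2)\le CU^2(\eta+K^{-1}+K^{-2}).$$

Choose $K$ so large that, for $\eta\le1/(2K)$, this is below $U^2$ and the bound $C\eta A$ on $\|f_t\|$ is below $U$. Then $T>2$, which proves (12). From now on, constants may depend on $K$.

### B.3 The accumulated drift is the curvature

Unsubscripted quantities again belong to the true model. Let $\delta_t$ be the residual of $r$ in model $t$, and put $\beta_t=-V_t(\delta_t\ell_t/n_x)$. By (8), (10), and (13),

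$$V_t(\delta_t^2)\le CB^2,\qquad V_t(\ell_t^2/n_x^2)\le Cb^2.\tag{18}$$

Since $\delta_t-\delta=\nabla(V_t(r)-v)$, the energy bound for $r$ gives $V_t((\delta_t-\delta)^2)\le C\eta^2B^2$. In particular, $V_t(\delta^2)\le CB^2$.

In row $x$ we have $\ell_t-\ell=-\nabla(V_t(1_x)-V(1_x))$. Evaluate the energy bound for $1_x$ at state $x$ and divide by $G_t(x,x)\ge g_x/2$. The current mean of $(\ell_t-\ell)^2$ in row $x$ is then at most $C\eta^2g_x$. Consequently,

$$V_t((\ell_t-\ell)^2/n_x^2)\le C\eta^2b^2.$$

Write $\delta_t\ell_t-\delta\ell=(\delta_t-\delta)\ell_t+\delta(\ell_t-\ell)$. Cauchy–Schwarz gives $\|\beta_t+V_t(\rho_*)\|\le C\eta Bb$. Since $\rho_*$ is tracked, it follows that

$$\sup_{t\le2}\|\beta_t-\beta\|\le C\eta Bb.\tag{19}$$

By (11), the model at time $2$ is the empirical model of the dataset. The initial error and the martingale part of $V_t(r)$ are both at most $CB\sqrt{aL}$.

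In (15), the factor $(k-1)/(k-\ell_t)$ differs from one by at most $4a$. So, until the first row finishes, (18) shows that the drift differs from $\beta_t$ by at most $CaBb$. The drift is always at most $CBb$, and it vanishes after the last row finishes. Using (11) again,

$$\Big\|\widehat v-v-\int_0^1\beta_t\,dt\Big\|\le CB\sqrt{aL}.$$

Finally, (18) gives $\|\widehat\beta-\beta_2\|\le CaBb$. Combining these two bounds with (19) and $\eta b\le\sqrt{aL}+b^2$ proves (3). □

## C REPLAY: PROOF OF THEOREM 1(ii)

We first recall Khasminskii's argument. Let $\rho\ge0$ be $A$-bounded, and let $R=\sum_i\rho_i$ be its total over one episode. With $\lambda=1/(4A)$ and $R_{>i}=\sum_{j>i}\rho_j$,

$$e^{\lambda R}-1=\sum_i(e^{\lambda\rho_i}-1)e^{\lambda R_{>i}}\le2\lambda\sum_i\rho_ie^{\lambda R_{>i}}.$$

Truncate episodes at a fixed length, and let $Z=\max_s\mathbb E_se^{\lambda R}$. The Markov property gives $Z-1\le Z/2$. Removing the truncation yields

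$$\mathbb E_se^{R/(4A)}\le2.\tag{20}$$

Extend each queue to an infinite iid sequence. Every observation read is then fresh, so successive episodes from $s$ are iid episodes of the true process.

Put $j_0=\lfloor1/(8a)\rfloor$. By (20) for $\rho=1_x$, the first $j_0$ episodes need more than $n_x$ observations at $x$ with probability at most

$$2^{j_0}e^{-n_x/(4g_x)}\le e^{-1/(8a)}.$$

Take a union bound over $(s,x)$. If $aL\le c$, then with probability at least $1-e^{-L}/2$, every start state completes at least $j_0$ episodes.

By (20) for $\rho=|r|$, the returns are subexponential with scale $CB$ and mean $v(s)$. Their running means $\bar R_j$ form a reverse martingale. Doob's maximal inequality and the subexponential Chernoff bound give

$$\mathbb P\Big(\sup_{j\ge j_0}|\bar R_j-v(s)|>\epsilon B\Big)\le2e^{-cj_0\epsilon^2},\qquad0<\epsilon\le1.$$

This covers the random number of completed episodes. Take $\epsilon=C\sqrt{aL}$ and a union bound over $s$. □

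## D LOWER BOUNDS

Both constructions use a *reward path*: $\lceil H\rceil$ states visited deterministically, each paying one, followed by termination. The value $J$ at its entrance lies in $[H/2,H]$. All other rewards are zero, and unused states terminate immediately.

### D.1 The minimax lower bound

Take $M=\lfloor S/2\rfloor\ge50$ further states. Each returns to itself with probability $1-1/g$, enters the reward path with probability $1/(2g)$, and otherwise terminates. In model $j$, move probability $\epsilon/(2g)$ at state $j$ from termination to the reward path. These models lie in $\mathcal C(S,H,g)$.

The value at state $j$ increases by

$$\frac{\gamma\epsilon J}{2(g/H+\gamma)}\ge\frac{\epsilon H}{10}.$$

Bounding by the $\chi^2$ divergence of one observation, the dataset's Kullback–Leibler divergence from the unperturbed model is at most $n\epsilon^2/g$.

Choose $\epsilon^2=\min\{1/4,\ g\log M/(4n)\}$. By Fano's inequality, every test misidentifies a uniformly chosen $j$ with probability at least $1/2$. Hence $\mathcal R(f)\ge\epsilon/40$ for every $f$, which is the lower bound in (4).

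### D.2 One biased loop

Put

$$p=\frac1g,\qquad\kappa=\frac gH,\qquad\tau=\frac gn,\qquad u=\frac{p(2-\gamma)}{2\gamma(1-p)}.$$

Assume that $\kappa$ is below a small universal constant, so that $p/2\le u\le p$. A loop has two states:

- State 1 takes the minus exit with probability $p$ and otherwise moves to state 2.
- State 2 takes the plus exit with probability $u$, stays with probability $w=1/2$, and otherwise moves to state 1.

Let $\widehat p,\widehat u,\widehat w$ be the empirical frequencies. Inverting a $2\times2$ matrix shows that the fitted discounted exit weights from state 1 are $\widehat\alpha_\pm=D_\pm/D$. Here the determinant is $D=D_-+D_++D_0$, with

$$D_-=\gamma\widehat p(1-\gamma\widehat w),\qquad D_+=\gamma^2(1-\widehat p)\widehat u,\qquad D_0=(1-\gamma)\big[1-\gamma\widehat w+\gamma(1-\widehat p)\big].$$

At the true frequencies, $D_+=D_-$ and $D=\gamma p+(1-\gamma)(1+\gamma/2)$. The common exit weight $\alpha$ satisfies $2\alpha\ge1-3\kappa/2$. Also $G_{22}=1/D\in[0.8g,g]$, and

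$$G_{11}=(1-\gamma/2)G_{22},\qquad G_{12}=\gamma(1-p)G_{22},\qquad G_{21}\le(\gamma/2)G_{22}.$$

The difference of the exit weights is the value at state 1 when the exits pay $\pm\gamma$ and terminate. For this payoff, the true values are $0$ at state 1 and $p/(1-p)$ at state 2. Direct calculation gives

$$\overline{\delta\ell}(1)=-\gamma^2pG_{21},\qquad\overline{\delta\ell}(2)=\frac p{1-p}\big[(1-\gamma^2/2)G_{22}-1\big].$$

Use (2), together with $G_{11}G_{21}\le G_{22}^2/4$ and $G_{22}\ge0.8g\ge8$. The second-order mean shift $\beta_{\rm loop}$ of $\widehat\alpha_+-\widehat\alpha_-$ satisfies

$$\begin{aligned}n\beta_{\rm loop}&=\gamma^2pG_{11}G_{21}-\gamma pG_{22}\big[(1-\gamma^2/2)G_{22}-1\big]\\&\le-\gamma pG_{22}(G_{22}/4-1)\le-g/15.\end{aligned}\tag{21}$$

To control the remainder, let $\zeta=(\widehat p/p-1,\ \widehat u/u-1,\ 2\widehat w-1)$. This vector is centered. For $\tau\le1$, binomial moments give $\mathbb E\|\zeta\|^2\le C\tau$ and $\mathbb E\|\zeta\|^3\le C\tau^{3/2}$.

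The functions $D_\pm/p$ and $D_0/(p\kappa)$ are polynomials in $\zeta$ with uniformly bounded coefficients. On the cube $\|\zeta\|\le1/2$, we have $D/p\ge c$. Thus $\widehat\alpha_+-\widehat\alpha_-$ and $D_0/(\kappa D)$ have uniformly bounded derivatives through order three on that cube.

The first function is bounded by one on every dataset, so its second-order Taylor remainder is at most $C\|\zeta\|^3$ everywhere. The second is nonnegative on every dataset, so it is everywhere at least its linearization minus $C\|\zeta\|^2$. With $\mu_\pm=\mathbb E\widehat\alpha_\pm$, these facts and (21) give a universal $\tau_0\in(0,1)$ such that

$$\mu_+-\mu_-\le-\tau/16,\qquad\mu_++\mu_-\le2\alpha+C\kappa\tau\qquad(\tau\le\tau_0).\tag{22}$$

### D.3 Amplification: proof of Theorem 4

Let $m$ be the largest odd integer not exceeding $H/g$. Use one loop for each pair $(i,j)$ with $0\le j\le i<m$. Its minus exit leads to state 1 of loop $(i+1,j)$, and its plus exit to state 1 of loop $(i+1,j+1)$. After $m$ exits, the process enters the reward path if more than half were plus, and terminates otherwise. Let $s$ be state 1 of loop $(0,0)$.

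This uses $m(m+1)+\lceil H\rceil\le H^2$ states. No loop can be re-entered, so the process lies in $\mathcal C(S,H,g)$.

Let $F(q)=\mathbb P(\mathrm{Bin}(m,q)>m/2)$. The loops along any sequence of exits are distinct and have independent data. Therefore

$$v(s)=\tfrac12J(2\alpha)^m\ge cH,\qquad\mathbb E\widehat v(s)=J(\mu_++\mu_-)^m\,F\!\left(\frac{\mu_+}{\mu_++\mu_-}\right).$$

The function $F$ is the distribution function of a log-concave beta density, so it is log-concave. Also

$$(\log F)'(1/2)=2m\binom{m-1}{(m-1)/2}2^{-(m-1)}\ge\sqrt m.$$

Hence $2F(1/2-y)\le e^{-\sqrt m\,y}$ for $0\le y\le1/2$.

If $\tau\le\tau_0$, then (22), $\mu_++\mu_-\le1$, and $m\kappa\le1$ give

$$\mathbb E\widehat v(s)/v(s)\le\exp(C\tau-\sqrt m\,\tau/32)\le\exp(-\sqrt m\,\tau/64)$$

for large $m$. Since $\sqrt m\,\tau\asymp\sqrt{gH}/n$, this is (7).

If $\tau>\tau_0$, a loop has no sampled exit with probability at least $(1-p)^{2n}\ge c_1>0$. Then $\mu_++\mu_-\le1-c_1$, and $\mathbb E\widehat v(s)\le Je^{-c_1m}\le v(s)e^{-\sqrt m}$ for large $m$. This proves (7) in the remaining case.

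Now let $g\le n\le c'\sqrt{gH}/\log(H/g)$. For small $c'$, (7) gives $\mathbb E\widehat v(s)\le\kappa^4H$. In the empirical model, (8) and (10) give $\widehat V(\widehat\ell^2)\le H^2$ and $\widehat V(\widehat\delta^2)\le6H\widehat v$. The estimated endpoint variance used by the score is

$$W=\frac1{n-1}\sum_x\widehat G(s,x)^2\,\overline{\widehat\delta^2}(x),$$

where the bar is the empirical row mean. Since $H/(n-1)\le2/\kappa$,

$$\mathbb E\widehat\beta(s)^2\le\frac{6H^3\,\mathbb E\widehat v(s)}{(n-1)^2}\le24\kappa^2H^2,\qquad\mathbb EW\le\frac{6H^2\,\mathbb E\widehat v(s)}{n-1}\le12\kappa^3H^2.$$

For small $\kappa$, Markov's inequality shows that $\widehat v(s)$, $|\widehat\beta(s)|$, and $\sqrt W$ are all at most $v(s)/10$ with probability at least $0.9$.

Equation (11) of Anonymous (2027) gives the endpoint the score $W$. It gives the constant candidate $v$ the score

$$(v(s)-\widehat v(s))^2-W+2(v(s)-\widehat v(s))\widehat\beta(s).$$

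On the event above, this is at least $0.6\,v(s)^2>W$. □

### D.4 Proof of Theorem 3

Apply Theorem 1 with $B=H$, $a\le g/n$, and $b\le\sqrt{gH}/n$. When its smallness condition fails, the corresponding error bound still holds after enlarging $C$, because clipped errors are at most $H$. Integrating over $L\ge\log S$ gives the upper bounds in (4)–(6).

Appendix D.1 gives the lower bound in (4). It also gives the lower bound in (5) when $n<g$ or $g>cH$, since the right sides of (4) and (5) then have the same order. In the remaining range, (7) yields

$$\mathbb E|\widehat v(s)-v(s)|\ge cH\min\{1,\sqrt{gH}/n\}.$$

The same bound holds for any selected checkpoint, because it lies between zero and $\widehat v$. Taking the larger of the two lower bounds proves (5).

Finally, suppose $n\le c\sqrt{gH}/\log(eH/g)$. If $n<g$, or if $g/H$ exceeds the constant in Theorem 4, then $n\le Cg$, and (4) gives a constant lower bound for every estimator. Otherwise, Theorem 4 shows that the corrected endpoint is at most $v(s)/5$ at $s$ with probability at least $0.9$. □
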